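# The Thinning Design: Estimating Many Policy Effects under Arbitrary Neighborhood Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning a partial rollout requires the average outcome under many treatment probabilities, but usually only one experiment can be run. We study this problem when each outcome may depend arbitrarily on the treatments in a neighborhood of at most $d$ units. We propose the Thinning Design, which lets overlapping neighborhoods follow different random policies exactly. If each neighborhood has a large overlap with only $O(d)$ others, it estimates $K\le d$ policy effects simultaneously, without bias, each with variance $O(\sqrt K\,d^{3/2}/n)$. The best previous bound for this class was $O(d^2/n)$ for a single effect. For $K$ up to order $\sqrt d$, we prove a matching lower bound over all designs and estimators on every regular line graph. The minimax rate for the entire policy curve on these networks is therefore $d^{7/4}/n$. When all overlaps are bounded, a spectral correction attains the optimal worst-case rate $d^{3/2}/n$ for the curve. Overlaps of logarithmic size can already force $d^{5/2}/n$, up to logarithmic factors.

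## 1 Introduction

Many interventions on networks are offered to only part of the population. The relevant causal quantity is then the *policy curve* $p\mapsto\mu(p)$, the average outcome when each unit is treated independently with probability $p$. If the population consists of isolated groups, one learns this curve by assigning different probabilities to different groups. On a connected network, a unit belongs to many neighborhoods, and its one treatment must serve all of them.

Kandiros, Pipis, Daskalakis and Harshaw (2024) gave a general way to handle such competition. Their Conflict Graph Design estimates one pre-specified effect with variance $O(\lambda(\mathcal H)/n)$, where $\lambda(\mathcal H)$ is the largest eigenvalue of a graph of incompatible exposures. For a contrast of two random policies, $\mathcal H$ is the two-hop graph $G^2$. A single shared neighbor counts as a conflict, and the rate is typically $d^2/n$. They leave open the design of an experiment for several effects, and expect precision to fall as effects are added. This raises two questions.

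> *Must two neighborhoods be disjoint in order to follow different policies?*

> *How does the best attainable precision depend on the number of effects?*

We show that small overlaps can be absorbed exactly, with no model for the outcomes. Let $\mathcal H_m$ join two units only if their neighborhoods share more than $m$ units.

**Main Result (Informal).** *Fix $m$. For any network and any $K$ policies with treatment probabilities bounded away from one, a single design yields unbiased estimators of all $K$ policy means with*
$$\operatorname{Var}(\hat\mu_k)=O\Big(\frac{K\lambda(\mathcal H_m)+Kd+\sqrt K\,d^{3/2}}{n}\Big).$$
*On every regular line graph, no design and estimator improve this rate for $K=O(\sqrt d)$ well-separated policy contrasts. If all overlaps are at most $m$ and outcomes are bounded, $d^{3/2}$ can be replaced by $d^{5/4}$.*

The table gives the order of $n$ times the minimax mean squared error, for bounded outcomes, fixed $m\ge4$ and $K=O(\sqrt d)$.

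| Networks | One contrast | $K$ contrasts | Policy curve |
|---|---|---|---|
| Worst case over all networks, up to a factor $\log^2d$ | $d^2$ | $Kd^2$ | $d^{5/2}$ |
| Worst case with $\lambda(\mathcal H_m)\le d$, and every regular line graph | $d^{3/2}$ | $\sqrt K\,d^{3/2}$ | $d^{7/4}$ |
| Worst case with all overlaps at most $m$ | between $d$ and $d^{5/4}$ | between $Kd$ and $\sqrt K\,d^{5/4}$ | $d^{3/2}$ |
| Every expander with all overlaps at most $m$ | $d$ | $Kd$ | $d^{3/2}$ |

Thus the anticipated trade-off exists, and its shape depends on the network. It is linear in $K$ on expanders and a square root on line graphs.

The design samples focal units and assigns control wherever their neighborhoods collide. The collisions occur at random places, so each focal unit can hide them among the controls that its policy would have produced anyway. The cost is a correlation between focal units that collide with the same third unit. Balancing this correlation against the sample size gives the square-root law. The lower bound shows that the cost is unavoidable.

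### 1.1 Application of Main Result

**Clustered networks.** The condition $\lambda(\mathcal H_m)=O(d)$ allows dense local clustering. It holds for disjoint cliques, for networks without four-cycles, and whenever two-hop neighborhoods have size $O(d)$. It also holds for unions of cliques in which each unit joins boundedly many cliques and two cliques share at most one unit. On all of these networks, $d=o(n^{2/3})$ suffices for consistent estimation of a policy contrast. The bound $d^2/n$ requires $d=o(n^{1/2})$.

**Two-sided markets.** Let the units be all pairs formed by $\sqrt n$ buyers and $\sqrt n$ sellers, with interference between pairs that share a buyer or a seller (cf. Bajari et al., 2023). This network is a line graph. Any two neighborhoods meet, so the conflict graph is complete and the global treatment effect cannot be estimated consistently. Nevertheless, a policy contrast has minimax mean squared error of order $n^{-1/4}$. For the policy curve the order is $n^{-1/8}$.

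**Spill-over effects.** Kandiros et al. (2024, Appendix A.2) consider the effect of treating a random half of a unit's neighbors, for which their bound is typically $d^2/n$. When $\lambda(\mathcal H_m)=O(d)$, one run of our design attains $O(d^2/n)$ for every treated fraction bounded away from one, at both values of the unit's own treatment.

### 1.2 Related Work

We use the design-based framework of Aronow and Samii (2017). Policy effects and randomized saturation designs for isolated groups are studied by Hudgens and Halloran (2008) and Baird et al. (2018). Loomba and Eckles (2026) study off-policy estimation on networks and identify design for an entire policy curve as an open direction.

The closest work is Kandiros et al. (2024). We borrow their importance ordering to handle large overlaps, and their use of the design's internal events in the estimator. Kandiros, Harshaw and Sävje (2026) bound the minimax risk of one contrast between two fixed exposures in terms of the conflict graph. Karwa and Airoldi (2026) give a minimax framework for general linear estimands, including policy contrasts. They show that pairwise conflicts can understate the risk under count and threshold exposure mappings. Here the conflict graph rate overstates the risk. To our knowledge, neither paper obtains the policy rates above or the trade-off between several effects.

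Sampling focal units together with their neighborhoods is the basis of ego-cluster designs (Saint-Jacques et al., 2019). Liu, Hu and Zhang (2026) analyze these designs when outcomes depend on the fraction of treated neighbors. Kuriksha and Hung (2026) resolve collisions on treated edges at random and use a linearity assumption. We require neither restriction.

Three technical ideas come from elsewhere. Adding independent noise to make a dependent field dominate a product measure is due to Liggett, Schonmann and Stacey (1997). Our spectral correction uses truncation controlled by a fourth moment, as in Haagerup and Musat (2007). Our lower bounds use the Gaussian sign rounding familiar from Nesterov (1998).

## 2 Design-Based Inference Framework

### 2.1 Arbitrary Neighborhood Interference

The network $G$ is a known undirected graph on $[n]$. Let $N_i$ consist of $i$ and its neighbors, and put $d=\max_i|N_i|$. Each unit belongs to at most $d$ of these sets. The *overlap* of distinct units $i,\ell$ is $|N_i\cap N_\ell|$.

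A design draws $Z\in\{0,1\}^n$, and the experimenter observes $Y_i=y_i(Z)$. The potential outcome functions $y_i$ are deterministic. We assume the following throughout.

**Assumption 1.** Each $y_i(z)$ depends only on $(z_j)_{j\in N_i}$.

### 2.2 Causal Estimands

Fix $\delta\in(0,1/8]$. A law on $\{0,1\}^{N_i}$ is *admissible* if it is the law of some $X$ with $X\le T$ coordinatewise, where $T$ has independent Bernoulli$(1-\delta)$ coordinates. Every policy that treats units independently with probabilities at most $1-\delta$ is admissible. The probabilities may differ across units and may be zero.

A *menu of size $K$* lists admissible laws $Q_{i,1},\dots,Q_{i,K}$ for each unit. Its means and second moments are
$$\mu_k=\frac1n\sum_i\mathbb E_{Q_{i,k}}[y_i],\qquad v_k=\frac1n\sum_i\mathbb E_{Q_{i,k}}[y_i^2].$$
Causal effects are differences of such means. We write $P_p$ for independent treatment with common probability $p$, and $\mu(p)$ for the corresponding mean.

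### 2.3 Minimax Risk

Let $p_k=\frac18+\frac k{8K}$ and $\tau_k=\mu(1-p_k)-\mu(p_k)$ for $k\in[K]$. Define
$$\mathcal R_K(G)=\inf\ \max_{k\in[K]}\ \sup_{|y|\le1}\mathbb E(\hat\tau_k-\tau_k)^2,\qquad
\mathcal R_{\rm curve}(G)=\inf\ \sup_{p\le1-\delta}\ \sup_{|y|\le1}\mathbb E\big(\hat\mu(p)-\mu(p)\big)^2 .$$
Each infimum is over one design and arbitrary estimators, which may be biased, nonlinear or randomized. Note that $\mathcal R_K\le4\mathcal R_{\rm curve}$.

## 3 The Thinning Design and Effect Estimator

### 3.1 Strong and Weak Conflicts

Fix an integer $m\ge0$. Distinct units are *strong partners* if their overlap exceeds $m$, and *weak partners* if it is between $1$ and $m$. Let $\mathcal H_m$ be the graph of strong partners, with a loop at each vertex, and let $\lambda_m$ be its largest adjacency eigenvalue. Let $\Delta_m\le d^2$ be the largest number of weak partners of a unit. The graph $\mathcal H_0$ is $G^2$.

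We fix an importance ordering of $\mathcal H_m$, that is, an ordering in which every unit has at most $\lambda_m-1$ earlier strong partners. One always exists (Kandiros et al., 2024, Section 3.2).

### 3.2 Thinning Design

The design has a sampling rate $\rho>0$ satisfying
$$\rho\le\rho_0:=\min\Big\{\frac1{2\lambda_m},\ \frac{(\delta/2)^{m+1}}d\Big\}.$$
It also has rates $g_j\in[1-\delta/2,\,1-\delta/4]$. The *basic* design takes $g_j=1-\delta/2$.

**Algorithm 1 (Thinning Design).**

1. Draw independent $\xi_i\sim\text{Bernoulli}(\rho)$. Accept $i$ if $\xi_i=1$ and $\xi_\ell=0$ for all its earlier strong partners $\ell$.
2. For every unit $i$, do the following with fresh randomness.
   - Call $j\in N_i$ *claimed* if $j\in N_\ell$ for a weak partner $\ell$ of $i$ with $\xi_\ell=1$. Set $V_{ij}=0$ if $j$ is claimed. Otherwise draw $V_{ij}\sim\text{Bernoulli}(g_j)$ independently.
   - Thin $V_i$ to $T_i\le V_i$ using Lemma 3.1.
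   - Draw $\kappa_i$ uniformly from $[K]$. Thin $T_i$ to $X_i\le T_i$ using the coupling that makes $Q_{i,\kappa_i}$ admissible.
3. For each accepted $i$, set $Z_j=X_{ij}$ for all $j\in N_i$. Assign control to all remaining units.

**Lemma 3.1.** *There is a randomized map from $V_i$ to a vector $T_i\le V_i$, using no further information about $\xi$, such that the coordinates of $T_i$ are independent Bernoulli$(1-\delta)$. This holds even if the rates $g_j$ depend on $\xi$.*

In the basic design with $m=1$, the coordinates of $V_i$ are independent. The map then keeps each entry with probability $(1-\delta)/\Pr(V_{ij}=1)$.

### 3.3 Spectral Correction

Suppose that all overlaps are at most $m$, where $m\ge1$. In a region with unusually many sampled units, many neighborhoods lose units at once. The *corrected* design offsets this by raising $g_j$ there.

Let $B$ be the symmetric matrix with $B_{j\ell}=\mathbf 1\{j\in N_\ell\}$. Call $G$ an *expander* if it is regular and $\|B-\frac dn\mathbf 1\mathbf 1^\top\|\le3\sqrt d$. For an expander, put $E=\frac dn\mathbf 1\mathbf 1^\top$. Otherwise put $E=\Pi B$, where $\Pi$ projects onto the eigenvectors of $B$ whose squared eigenvalue exceeds $2md^{3/2}$. Let $E^\circ_{j\ell}=(1-B_{j\ell})E_{j\ell}$.

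Fix a function $g:\mathbb R\to[1-\delta/2,1-\delta/4]$ with two bounded derivatives that equals $(1-\delta/3)e^h$ on an interval $|h|\le h_0$. Both $g$ and $h_0>0$ depend only on $\delta$. The corrected design takes
$$g_j=g(h_j),\qquad h_j=\sum_\ell E^\circ_{j\ell}(\xi_\ell-\rho).$$

### 3.4 Effect Estimator

A unit with $b_i$ earlier strong partners is accepted with probability $\pi_i=\rho(1-\rho)^{b_i}\ge\rho/2$. The estimator is
$$\hat\mu_k=\frac1n\sum_i\frac{\mathbf 1\{i\text{ accepted},\ \kappa_i=k\}}{\pi_i/K}\,Y_i .$$

**Proposition 3.2.** *In both designs, Step 3 is well defined and $\mathbb E\hat\mu_k=\mu_k$ for every $k$.*

## 4 Analysis of Point Estimation

In upper bounds, $x\lesssim y$ means $x\le C^{m+1}y$ for a constant $C$ depending only on $\delta$.

### 4.1 Finite Sample Analysis

**Theorem 4.1.** *For every network, every $m\ge0$ and every menu of size $K$, the basic design with $\rho=\min\{\rho_0,\sqrt{K/(d\Delta_m)}\}$ satisfies, for all $k$,*
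$$\operatorname{Var}(\hat\mu_k)\lesssim\frac{K(\lambda_m+d)+\sqrt{Kd\,\Delta_m}}{n}\;v_k .$$

When $\Delta_m=0$ we take $\rho=\rho_0$. Since $d\le\lambda(G^2)$, the case $m=0$, $K=2$ recovers the conflict graph rate.

The proof, in Appendix B, separates two sources of variance. About $n\rho/K$ units receive each policy, which contributes $K/(n\rho)$. In addition, sampling a unit disturbs each of its weak partners. The noise in $V_i$ limits the total squared disturbance to any one unit to $O(d)$, whatever its outcome function. These disturbances contribute $\rho d\Delta_m/n$. The spectral correction cancels their leading part.

**Theorem 4.2.** *Suppose that all overlaps are at most $m$ and $|y_i|\le1$. Put $a=1$ for an expander and $a=\sqrt d$ otherwise. The corrected design with $\rho=\min\{\rho_0,\sqrt{K/a}/d\}$ satisfies, for all $k$,*
$$\operatorname{Var}(\hat\mu_k)\lesssim\frac{Kd+d\sqrt{Ka}}n .$$

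### 4.2 Families of Effects

**Corollary 4.3.** *Each family below has a single design and unbiased estimators satisfying Theorem 4.1, or Theorem 4.2 under its hypotheses. Here $v_k$ is replaced by the second moment under the target law.*

1. *All means $\mu(p)$ with $0\le p\le1-\delta$, with $K=O(\sqrt{d/\delta})$.*
2. *All means in which each unit $i$ has a specified own treatment and a uniformly random set of $k_i\le(1-\delta)(|N_i|-1)$ treated neighbors, with $K=2d$.*

## 5 Lower Bounds

In this section, $1\le K\le\sqrt d/51$ and $c>0$ denotes an absolute constant. The line graph of a simple graph $\Gamma$ has the edges of $\Gamma$ as its units, and two units are adjacent if they share an endpoint. We call it a regular line graph when $\Gamma$ is regular.

**Theorem 5.1.** *On every regular line graph, $\mathcal R_K\ge c\sqrt K\,d^{3/2}/n$.*

The reason is that each treated edge is counted from both of its ends. A weighted sample representing a low dose and one representing a high dose must agree on the edges between them. They can do so only if one sample is unbalanced.

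**Theorem 5.2.** *On every expander, $\mathcal R_K\ge c\min\{1,Kd/n\}$.*

In a line graph, two disjoint edges have overlap at most $4$, so $\lambda_4\le d$. On a regular network with overlaps at most $m$, we have $d^2\le2mn$. Combining these facts with Section 4, and taking $K=\lfloor\sqrt d/51\rfloor$ for the curve, gives the following.

**Corollary 5.3.** *Up to constants depending only on $\delta$ and $m$:*

1. *On every regular line graph, $\mathcal R_K\asymp\sqrt K\,d^{3/2}/n$ and $\mathcal R_{\rm curve}\asymp d^{7/4}/n$.*
2. *On every expander with overlaps at most $m$, $\mathcal R_K\asymp Kd/n$ and $\mathcal R_{\rm curve}\asymp d^{3/2}/n$.*
3. *On every network with overlaps at most $m$, $\mathcal R_{\rm curve}=O(d^{3/2}/n)$.*

For fixed degree and $n\to\infty$, almost every regular graph satisfies the second hypothesis with $m=3$. Its nontrivial eigenvalues have modulus at most $2\sqrt{d-2}+o(1)$ (Friedman, 2008), and its cycles of length three and four are disjoint.

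The last result shows that large overlaps are real conflicts.

**Theorem 5.4.** *There are networks with arbitrarily large $d$ and all overlaps $O(\log d)$ on which $\mathcal R_K\ge cKd^2/(n\log^2d)$.*

Hence the case $m=0$ of Theorem 4.1 is optimal over all networks up to a factor $\log^2 d$. It also follows that the constants in Theorems 4.1 and 4.2 must grow exponentially in $m$.

## 6 Conclusion

For random policies, the size of an overlap determines whether it is a conflict. Using this distinction gives polynomial improvements over the conflict graph rate and sharp trade-offs between precision and the number of effects.

Several questions remain. For one contrast on a general network with bounded overlaps, we leave a gap between $d/n$ and $d^{5/4}/n$. The thinning map is explicit for the basic design with $m\le1$, but we make no claim about its running time in other cases. Our constants are not optimized, and our bounds involve the maximum degree. The restriction $p\le1-\delta$ cannot simply be removed, as the two-sided market shows.

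# Appendix

## A Thinning Design: Preliminary Lemmas

### A.1 Exact Thinning (Lemma 3.1)

Fix $i$ and put $\eta=\delta/2$. Let $V'$ be the version of $V_i$ with every $g_j$ equal to $1-\eta$. Couple the two so that $V'\le V_i$.

Fix $j\in N_i$, a set $J\subseteq N_i\setminus\{j\}$, and a value $x$ of $V'_J$ with positive probability. Let $\ell$ be a weak partner of $i$. Given $\xi$, the probability of $V'_J=x$ is a product over $j'\in J$. Changing $\xi_\ell$ affects at most $m$ factors. Each affected factor equals $\mathbf 1\{x_{j'}=0\}$ when $\xi_\ell=1$, and is at least $\eta\mathbf 1\{x_{j'}=0\}$ when $\xi_\ell=0$. Hence
$$\Pr(V'_J=x\mid\xi_\ell=1)\le\eta^{-m}\Pr(V'_J=x).$$
Bayes' rule gives $\Pr(\xi_\ell=1\mid V'_J=x)\le\rho\eta^{-m}$. At most $d$ units can claim $j$, so
$$\Pr(V'_j=1\mid V'_J=x)\ge(1-\eta)(1-d\rho\eta^{-m})\ge1-\delta .$$

Order $N_i$. Let $T_j$ be $V'_j$ times a fresh coin with success probability $(1-\delta)/\Pr(V'_j=1\mid V'_{<j})$. Given $(V'_{<j},T_{<j})$, the variable $T_j$ is Bernoulli$(1-\delta)$. Thus $T$ has the required law and $T\le V_i$. The required map samples from the conditional law of $T$ given $V_i$ in this coupling. ∎

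### A.2 Effect Estimator is Unbiased (Proposition 3.2)

Two accepted units are never strong partners. If both of their neighborhoods contain $j$, then $j$ is claimed for both, and both assign it zero. So Step 3 is well defined, and $Y_i=y_i(X_i)$ for accepted $i$.

Acceptance of $i$ is independent of $(V_i,\kappa_i,X_i)$. In the basic design, the two involve disjoint coordinates of $\xi$. In the corrected design, acceptance means $\xi_i=1$, and $E^\circ_{ji}=0$ for $j\in N_i$. Finally, $X_i$ has law $Q_{i,k}$ given $\kappa_i=k$. Taking expectations proves the claim. ∎

## B Analysis of Effect Estimator

Fix $k$ and put $\sigma_i^2=\mathbb E_{Q_{i,k}}[y_i^2]$. Define
$$f_i(v)=\mathbb E[y_i(X_i)\mid V_i=v,\kappa_i=k],\qquad F_i(\xi)=\mathbb E[f_i(V_i)\mid\xi].$$
Let $\Phi_i=c_iF_i$, where $c_i$ is the product of $(1-\xi_\ell)/(1-\rho)$ over the earlier strong partners of $i$. Then $\Phi_i$ does not depend on $\xi_i$, and
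$$c_i\le2,\qquad \mathbb Ef_i(V_i)^2\le\sigma_i^2,\qquad\mathbb E\Phi_i^2\le2\sigma_i^2 .$$
For a function $\Phi$ of $\xi$, let $D_\ell\Phi$ be its change when $\xi_\ell$ is set to one. This change is zero if $\xi_\ell=1$ already.

### B.1 Decomposing the Variance

**Lemma B.1.** *In both designs,*
$$n^2\operatorname{Var}(\hat\mu_k)\le\frac{6K}\rho\sum_i\sigma_i^2+2\sum_{i,\ell}\mathbb E(D_\ell\Phi_i)^2+2\rho\sum_\ell\mathbb E\Big(\sum_iD_\ell\Phi_i\Big)^2 .$$

*Proof.* Given $\xi$, the summands of $n\hat\mu_k$ are independent. The expected conditional variance is therefore at most $\sum_iK\sigma_i^2/\pi_i\le(2K/\rho)\sum_i\sigma_i^2$.

The conditional mean is $\sum_i\Phi_i+\sum_i\chi_i\Phi_i$, where $\chi_i=\xi_i/\rho-1$. Write $\partial_\ell\Phi=\Phi|_{\xi_\ell=1}-\Phi|_{\xi_\ell=0}$, so that $\mathbb E(D_\ell\Phi)^2=(1-\rho)\mathbb E(\partial_\ell\Phi)^2$. The Efron–Stein inequality gives
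$$\operatorname{Var}\Big(\sum_i\Phi_i\Big)\le\rho\sum_\ell\mathbb E\Big(\sum_iD_\ell\Phi_i\Big)^2 .$$
For the second sum, $\mathbb E(\chi_i\Phi_i)^2\le2\sigma_i^2/\rho$. For $i\ne\ell$, integrating out $\xi_i$ and $\xi_\ell$ gives
$$\mathbb E[\chi_i\Phi_i\chi_\ell\Phi_\ell]=(1-\rho)^2\,\mathbb E[\partial_\ell\Phi_i\,\partial_i\Phi_\ell]\le\tfrac12\mathbb E(D_\ell\Phi_i)^2+\tfrac12\mathbb E(D_i\Phi_\ell)^2 .$$
The variance of the conditional mean is at most twice the sum of the two variances. ∎

### B.2 Bounding the Disturbance to One Unit

Fix $i$ and $\xi$, and let $U_i\subseteq N_i$ be the set of unclaimed units. The coordinates $V_{ij}$, $j\in U_i$, are independent with means $g_j$. The other coordinates are zero, and remain zero when any $\xi_\ell$ is set to one.

Put $s_j=\sqrt{g_j(1-g_j)}$, which is bounded below in terms of $\delta$. Expand $f_i$ in the orthonormal basis $\prod_{j\in J}(V_{ij}-g_j)/s_j$, $J\subseteq U_i$. Its coefficients satisfy $\sum_J\hat f_i(J)^2=\mathbb E[f_i(V_i)^2\mid\xi]$.

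Setting $\xi_\ell=1$ preserves independence and changes the mean of $V_{ij}$ by an amount that we write as $s_jx_{j\ell}$. Hence
$$D_\ell F_i=\sum_{\emptyset\ne J\subseteq U_i}\hat f_i(J)\,x_{J\ell},\qquad x_{J\ell}=\prod_{j\in J}x_{j\ell}.\tag{1}$$
The matrix $x$ depends on $i$ and $\xi$. Its column $x_\ell$ is zero if $\ell=i$ or $\xi_\ell=1$. We will repeatedly use $\sum_Jx_{J\ell}^2\le\exp(\|x_\ell\|^2)$.

**Lemma B.2.** *For any matrix $x$ and coefficients $\hat f(J)$, there are $t_\ell\ge0$ with $\sum_\ell t_\ell^2\le\|x\|^2\sum_J\hat f(J)^2$ such that, for $r=1,2$,*
$$\Big|\sum_{|J|\ge r}\hat f(J)x_{J\ell}\Big|\le t_\ell\Big(\sum_{|J|\ge r-1}x_{J\ell}^2\Big)^{1/2}.$$

*Proof.* Put $\theta_{J\ell}=\sum_{j\notin J}\hat f(J\cup\{j\})x_{j\ell}/(|J|+1)$ and $t_\ell^2=\sum_J\theta_{J\ell}^2$. The sum on the left equals $\sum_{|J|\ge r-1}x_{J\ell}\theta_{J\ell}$, so Cauchy–Schwarz gives the displayed bound. By the definition of the operator norm,
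$$\sum_\ell t_\ell^2\le\|x\|^2\sum_J\sum_{j\notin J}\frac{\hat f(J\cup\{j\})^2}{(|J|+1)^2}=\|x\|^2\sum_{J\ne\emptyset}\frac{\hat f(J)^2}{|J|}.\qquad∎$$

### B.3 The Basic Design (Theorem 4.1)

Here $|x_{j\ell}|\le\sqrt{2/\delta}$. Each column has at most $m$ nonzero entries and each row has at most $d$. Thus $\|x_\ell\|^2\le2m/\delta$ and $\|x\|^2\le2md/\delta$. Equation (1) and Lemma B.2 give
$$\sum_\ell\mathbb E(D_\ell F_i)^2\lesssim d\,\sigma_i^2 .\tag{2}$$

We have $D_\ell\Phi_i=-\Phi_i$ if $\ell$ is an earlier strong partner of $i$, and $D_\ell\Phi_i=c_iD_\ell F_i$ if $\ell$ is a weak partner. Otherwise $D_\ell\Phi_i=0$. By the importance ordering and (2),
$$\sum_\ell\mathbb E(D_\ell\Phi_i)^2\lesssim(\lambda_m+d)\sigma_i^2 .$$

Split $\sum_iD_\ell\Phi_i$ into its strong and weak parts. The strong part is bounded entrywise by the adjacency matrix of $\mathcal H_m$ applied to $(|\Phi_i|)_i$. Its squared norm is therefore at most $\lambda_m^2\sum_i\Phi_i^2$. The weak part has at most $\Delta_m$ terms for each $\ell$. By Cauchy–Schwarz and (2), its expected squared norm is $\lesssim d\Delta_m\sum_i\sigma_i^2$. Lemma B.1 now yields
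$$n\operatorname{Var}(\hat\mu_k)\lesssim\big(K/\rho+\lambda_m+d+\rho\lambda_m^2+\rho d\Delta_m\big)v_k .$$
Substituting $\rho$ completes the proof. ∎

### B.4 The Corrected Design (Theorem 4.2)

Let $R_i$ be the coordinate projection onto $N_i$. Put $\varepsilon_{i\ell}=\sum_{j\in N_i}E_{j\ell}^2$, and write $\mathbf e_j$ for the standard basis vectors.

**Lemma B.3.** *The matrix $E$ is symmetric and satisfies:*

1. $\sum_jE_{j\ell}^2\lesssim a$ *and* $E_{j\ell}^2\lesssim a/d$;
2. $\varepsilon_{i\ell}\le2m$ *and* $\sum_i\varepsilon_{i\ell}\lesssim da$;
3. $\|B-E^\circ\|^2\lesssim da$ *and* $\|R_iE^\circ\|^2\lesssim d$.

*Proof.* The matrix $B^2$ has diagonal entries at most $d$, other entries at most $m$, and row sums at most $d^2$. Hence $(B^4)_{jj}\le2md^2$ and $\|BR_i\|^2\le2md$.

Suppose that $E=\Pi B$, and put $\zeta=2md^{3/2}$. We have $\Pi B^2\preceq B^4/\zeta$, $\Pi\preceq B^4/\zeta^2$ and $\Pi\preceq B^2/\zeta$. Therefore
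$$\|E\mathbf e_\ell\|^2\le\sqrt d,\qquad\|\Pi\mathbf e_j\|^2\le1/d,\qquad\|\Pi R_i\|^2\le1/\sqrt d .$$
Since $E=\Pi E$, these imply $E_{j\ell}^2\le d^{-1/2}$ and $\varepsilon_{i\ell}\le1$. Also $\|B-E\|^2\le\zeta$ and $\|R_iE\|^2\le2md$.

For an expander, summing the overlaps of one unit gives $d(d-1)\le m(n-1)$, so $d^2/n\le2m$. Direct calculation gives $\|E\mathbf e_\ell\|^2\le2m$, $E_{j\ell}^2\le2m/d$, $\varepsilon_{i\ell}\le2m$ and $\|R_iE\|^2\le2md$. By definition, $\|B-E\|^2\le9d$.

In both cases, $\sum_i\varepsilon_{i\ell}\le d\|E\mathbf e_\ell\|^2$. Column $\ell$ of the symmetric matrix $E-E^\circ$ has absolute sum at most $\sqrt{d\varepsilon_{\ell\ell}}$. Thus $\|E-E^\circ\|\le\sqrt{2md}$, which gives the third claim. ∎

*Proof of Theorem 4.2.* There are no strong partners, so $\Phi_i=F_i$. Bounded outcomes give $\sum_J\hat f_i(J)^2\le1$ for every $\xi$. For $j\in U_i$, $\ell\ne i$ and $\xi_\ell=0$, we have $s_jx_{j\ell}=\Theta_{j\ell}$, where
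$$\Theta_{j\ell}=\begin{cases}-g(h_j),&j\in N_\ell,\\ g(h_j+E_{j\ell})-g(h_j),&j\notin N_\ell .\end{cases}$$
By Taylor's theorem,
$$\Theta_{j\ell}=-g'(h_j)(B-E^\circ)_{j\ell}+\big(g'(h_j)-g(h_j)\big)B_{j\ell}+O(E_{j\ell}^2).\tag{3}$$
The remainder has absolute row and column sums $\lesssim a$, and hence operator norm $\lesssim a\le\sqrt d$.

Write $x=x^{\rm in}+x^{\rm out}$ according to whether $j\in N_\ell$. For some $C$ depending only on $\delta$,
$$\|x^{\rm in}_\ell\|^2\le Cm,\qquad\|x^{\rm out}_\ell\|^2\le C\varepsilon_{i\ell}\le2Cm .\tag{4}$$
As in B.3, $\|x^{\rm in}\|^2\lesssim d$. By (3) and Lemma B.3, $\|x^{\rm out}\|\lesssim\|R_iE^\circ\|+a\lesssim\sqrt d$. Lemma B.2 therefore gives $\sum_\ell(D_\ell F_i)^2\lesssim d$. It remains to prove
$$\sum_\ell\mathbb E\Big(\sum_iD_\ell F_i\Big)^2\lesssim nd^2a .\tag{5}$$
Indeed, Lemma B.1 then gives $n\operatorname{Var}(\hat\mu_k)\lesssim K/\rho+d+\rho d^2a$, and the choice of $\rho$ gives the theorem. To prove (5), we divide the sets $J$ in (1) into four classes.

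*Class 1: $|J|=1$.* Put $\alpha_{ij}=\hat f_i(\{j\})/s_j$ for $j\in U_i$, and $\alpha_{ij}=0$ otherwise. Let $u_j=\sum_i\alpha_{ij}$. Then $\sum_j\alpha_{ij}^2\lesssim1$ and $u_j^2\le d\sum_i\alpha_{ij}^2$, so $\|u\|^2\lesssim nd$.

When $\xi_\ell=0$, this class contributes $(\Theta^\top u)_\ell-\sum_j\alpha_{\ell j}\Theta_{j\ell}$. The square of the last term is $\lesssim d$. The first and third parts of (3) contribute $\lesssim nd^2a$ and $\lesssim nda^2$ to $\|\Theta^\top u\|^2$.

The second part of (3) vanishes when $|h_j|\le h_0$. Since $\|B\|\le d$, its contribution is
$$\lesssim d^2\sum_{j:|h_j|>h_0}u_j^2\ \lesssim\ d^3\sum_i\mathbf 1\Big\{\max_{j\in N_i}|h_j|>h_0\Big\}.$$
Rosenthal's inequality, Lemma B.3 and $\rho\le1/d$ give
$$\mathbb Eh_j^6\lesssim\Big(\rho\sum_\ell E_{j\ell}^2\Big)^3+\rho\sum_\ell E_{j\ell}^6\lesssim(a/d)^3 .$$
By Markov's inequality and a union bound, the expected contribution is $\lesssim nda^3\le nd^2a$.

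For Classes 2 and 3 we use the following inequality, valid for any collection $\mathcal J$ of sets:
$$\Big(\sum_{J\in\mathcal J}\hat f_i(J)x_{J\ell}\Big)^2\le\Big(\sum_{J\in\mathcal J}4^{|J|}x_{J\ell}^2\Big)\Big(\sum_{J\in\mathcal J}4^{-|J|}\hat f_i(J)^2\Big).\tag{6}$$

*Class 2: $|J\cap N_\ell|\ge2$.* The first factor in (6) is $\lesssim1$ by (4). Two distinct units lie together in at most $m$ neighborhoods, so a given $J$ is in this class for at most $m|J|^2$ values of $\ell$. The second factor, summed over $\ell$, is therefore $\lesssim1$. At most $d^2$ units $i$ contribute for each $\ell$. By Cauchy–Schwarz, this class contributes $\lesssim nd^2$ to (5).

*Class 3: $|J|\ge2$ and $|J\cap N_\ell|=1$.* Each such set contains a unit outside $N_\ell$. By (4), the first factor in (6) is at most
$$e^{4\|x_\ell^{\rm in}\|^2}\big(e^{4\|x_\ell^{\rm out}\|^2}-1\big)\lesssim\varepsilon_{i\ell}.$$
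A given $J$ meets at most $d|J|$ neighborhoods, so the second factor sums over $\ell$ to $\lesssim d$. The contribution to $D_\ell F_i$ is thus at most $\sqrt{\varepsilon_{i\ell}}\,t_{i\ell}$ in absolute value, for numbers with $\sum_\ell t_{i\ell}^2\lesssim d$.

*Class 4: $|J|\ge2$ and $J\cap N_\ell=\emptyset$.* Apply Lemma B.2 to $x^{\rm out}$ with $r=2$. By (4) and $\|x^{\rm out}\|^2\lesssim d$, this gives a bound of the same form as in Class 3.

Each of the last two classes therefore contributes at most
$$\sum_\ell\Big(\sum_i\varepsilon_{i\ell}\Big)\Big(\sum_it_{i\ell}^2\Big)\lesssim da\cdot nd .$$
This proves (5). ∎

### B.5 Families of Effects (Corollary 4.3)

For the curve, use the menu of laws $P_q$ with $q=\min\{t^2\delta/d,\,1-\delta\}$ for $t=0,\dots,\lceil\sqrt{d/\delta}\rceil$. Let $q<q'$ be consecutive grid values with $q\le p\le q'$. Consider a pattern $z$ on $N_i$ with treated fraction $\hat p$.

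The likelihood of $z$ is unimodal with mode $\hat p$. So $P_p(z)\le P_q(z)$ if $\hat p\le q$, and $P_p(z)\le P_{q'}(z)$ if $\hat p\ge q'$. In the remaining case, bounding relative entropy by chi-squared divergence gives
$$\log\frac{P_p(z)}{P_{q'}(z)}\le\log\frac{P_{\hat p}(z)}{P_{q'}(z)}\le\frac{d(q'-q)^2}{q'(1-q')}\le\frac{4d}\delta\big(\sqrt{q'}-\sqrt q\big)^2\le4 .$$
Thus $\omega_i=P_p/(P_q+P_{q'})\le e^4$. Apply the estimators for $q$ and $q'$ to the observable outcomes $\omega_iy_i$, and add them. The sum is unbiased for $\mu(p)$. For each unit, the two second moments add up to $\mathbb E_{P_p}[\omega_iy_i^2]\le e^4\,\mathbb E_{P_p}[y_i^2]$. Both variance bounds follow.

For the second family, recall that a binomial variable is at least the integer part of its mean with probability at least $1/2$. With probability at least $1/4$, a Bernoulli$(1-\delta)$ vector on $N_i$ therefore equals one at $i$ and at $k_i$ or more neighbors. On this event, a uniform $k_i$-subset of those neighbors is, by symmetry, a uniform $k_i$-subset of all neighbors.

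Hence the mixture with weight $1/4$ on the target law and $3/4$ on all-control is admissible. Each unit has at most $2d$ such mixtures, and its menu can be padded and reordered freely. Apply the theorems to $y_i$ times the likelihood ratio of the target law to the mixture, which is at most $4$. ∎

## C Analysis of Lower Bounds

### C.1 Reduction to a Balancing Problem

Each proof restricts the outcomes to a submodel of the following form. There are *blocks* $I_1,\dots,I_M\subseteq[n]$, each of size at least $512K^2$, and unknown functions $\phi_u:\{0,1\}^{I_u}\to[-1,1]$. Each $y_i$ is a fixed convex combination of functions $\phi_u$ with $I_u\subseteq N_i$, and $\frac1n\sum_iy_i=\frac1M\sum_u\phi_u$. We let the estimator see every $\phi_u(Z)$, which can only lower the minimax risk.

Consider the patterns on $I_u$ whose treated fraction differs from $p_k$ by less than $1/(16K)$. By Chebyshev's inequality, this window has $P_{p_k}$-probability at least $7/8$. The *low cell* $\mathcal C^-_{uk}$ is a subset of the window with probability at least $3/4$. Unless stated otherwise, it is the entire window. The *high cell* $\mathcal C^+_{uk}$ is its image under $z\mapsto\mathbf 1-z$.

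For each $u$ the $2K$ cells are disjoint, and patterns in low cells have treated fraction at most $5/16$. The measure $\pm(P_{1-p_k}-P_{p_k})$ is nonnegative on $\mathcal C^\pm_{uk}$, with total mass $\beta_{uk}\ge1/2$.

Let $b_u(z)$ be any vector of norm at most one that depends only on $z_{I_u}$. Let $\bar b^\pm_{uk}$ be its mean on $\mathcal C^\pm_{uk}$ under the normalization of that measure. Define
$$L_k^\pm(z)=\min_w\Big\{\Big(\sum_uw_u-M\Big)^2+\|w-\mathbf 1\|^2+\Big\|\sum_uw_ub_u(z)-\sum_u\bar b^\pm_{uk}\Big\|^2\Big\},$$
where $w\in\mathbb R^M$ is supported on the blocks with $z_{I_u}\in\mathcal C^\pm_{uk}$. Put $L(z)=\frac1K\sum_k(L_k^-(z)+L_k^+(z))$.

**Lemma C.1.** $\mathcal R_K\ge\min_zL(z)/(6\pi M^2)$.

*Proof.* Take an orthogonal sum of Euclidean spaces indexed by $(k,\pm)$. If $z_{I_u}\in\mathcal C^\pm_{uk}$, let
$$\psi_u(z)=\frac{(1,\ \mathbf e_u,\ b_u(z))}{2\sqrt3\,\beta_{uk}},$$
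placed in the summand $(k,\pm)$. Outside the cells, let $\psi_u(z)=0$. These vectors have norm at most one. Draw a standard Gaussian vector $\gamma$, and use the prior
$$\phi_u(z)=\|\psi_u(z)\|\operatorname{sign}\langle\psi_u(z),\gamma\rangle .$$
Then $\mathbb E[\gamma\,\phi_u(z)]=\sqrt{2/\pi}\,\psi_u(z)$. By linearity, $\mathbb E[\gamma\,\tau_k]=\sqrt{2/\pi}\,\tau_k(\psi)$, where $\tau_k(\psi)$ is the contrast evaluated on the vector-valued outcomes $\psi_u$.

Condition on $Z=z$ and on any auxiliary randomness, both of which are independent of $\gamma$. The estimate depends on $\gamma$ only through its projection onto $\mathcal S=\operatorname{span}\{\psi_u(z):u\in[M]\}$. For a unit vector $e\perp\mathcal S$, it follows that
$$\mathbb E[(\tau_k-\hat\tau_k)\langle e,\gamma\rangle]=\sqrt{2/\pi}\,\langle e,\tau_k(\psi)\rangle .$$
By Cauchy–Schwarz, the conditional Bayes risk is at least $\frac2\pi\operatorname{dist}(\tau_k(\psi),\mathcal S)^2$.

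The component of $\tau_k(\psi)$ in the summand $(k,\pm)$ is $\pm(M,\mathbf 1,\sum_u\bar b^\pm_{uk})/(2\sqrt3M)$. Since $\mathcal S$ splits over the summands, the squared distance is at least $(L_k^-+L_k^+)/(12M^2)$. Average over $k$ and $Z$. ∎

**Lemma C.2.** *Let $q\le M/2$. Suppose that under every $z$, either at most $q$ blocks are in low cells or at most $q$ blocks are in high cells. Then $\mathcal R_K\ge c\min\{1,K/q\}$.*

*Proof.* Take $b_u=0$. If $s$ blocks are allowed in the support, the minimum is attained with equal weights and equals $(M-s)+(M-s)^2/(s+1)$. For one choice of sign, the $K$ values of $s$ sum to at most $q$. Jensen's inequality gives $L(z)\ge M^2/(4(q/K+1))$. Apply Lemma C.1. ∎

### C.2 Line Graphs (Theorem 5.1)

Let $\Gamma$ be $r$-regular on $M$ vertices, so that $n=Mr/2$ and $d=2r-1$. Let $I_u$ be the set of edges at $u$, and let $y_{\{u,v\}}=(\phi_u+\phi_v)/2$.

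Fix $z$. Let $S$ be the symmetric matrix with $S_{uv}=z_{\{u,v\}}$ on edges of $\Gamma$ and zero elsewhere. Take $b_u(z)=S\mathbf e_u/\sqrt r$. By symmetry among the edges of a block, there are $\bar p_k\le5/16$ with
$$\sum_u\bar b^-_{uk}=\bar p_k\sqrt r\,\mathbf 1,\qquad\sum_u\bar b^+_{uk}=(1-\bar p_k)\sqrt r\,\mathbf 1 .$$
Let $w_k^\pm$ attain $L_k^\pm(z)$, and write $L=L(z)$. Let $w^\pm$ and $\bar p$ be the averages of $w_k^\pm$ and $\bar p_k$ over $k$. By convexity,
$$(\mathbf 1^\top w^\pm-M)^2\le L,\qquad\|Sw^--\bar pr\mathbf 1\|^2\le rL,\qquad\|Sw^+-(1-\bar p)r\mathbf 1\|^2\le rL .$$

The supports of the $2K$ minimizers are disjoint. In particular, every coordinate vanishes in $w_k^-$ or in $w_k^+$, so $L\ge M$. Using $t^2\le2(t-1)^2+2$ on each support gives
$$\|w^\pm\|^2=\frac1{K^2}\sum_k\|w_k^\pm\|^2\le\frac{2KL+2M}{K^2}\le\frac{4L}K .$$
Since $S$ is symmetric, $\langle w^+,Sw^-\rangle=\langle Sw^+,w^-\rangle$. Applying Cauchy–Schwarz to both sides yields
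$$r\big((1-\bar p)\,\mathbf 1^\top w^--\bar p\,\mathbf 1^\top w^+\big)\le4L\sqrt{r/K}.$$

If $L\le M^2/100$, the left side is at least $rM\big(\frac{11}{16}\cdot\frac9{10}-\frac5{16}\cdot\frac{11}{10}\big)\ge rM/4$, so $L\ge M\sqrt{Kr}/16$. Otherwise $L\ge M\sqrt{Kr}/100$, because $M\ge r\ge K$. Lemma C.1 gives
$$\mathcal R_K\ge c\,\frac{\sqrt{Kr}}M=c\,\frac{\sqrt K\,r^{3/2}}{2n}.\qquad∎$$

### C.3 Expanders (Theorem 5.2)

Take $I_i=N_i$ and $y_i=\phi_i$. Let $\bar z$ be the overall treated fraction. The expander condition gives
$$\sum_i\Big(\frac{(Bz)_i}d-\bar z\Big)^2\le\frac9d\|z-\bar z\mathbf 1\|^2\le\frac{9n}{4d}.$$
If $\bar z\ge1/2$, each block in a low cell contributes at least $(3/16)^2$. There are then at most $64n/d\le n/2$ such blocks. If $\bar z<1/2$, the same holds for high cells. Apply Lemma C.2. ∎

### C.4 Logarithmic Overlaps (Theorem 5.4)

For a large integer $t$, draw a graph on $M=t^4$ vertices with independent edges of probability $t^{-3}$. Put $q=\lceil100t^2\log t\rceil$. With probability tending to one, the following all hold.

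- Every degree lies in $[t/2,2t]$, by Chernoff's bound.
- No two vertices have five common neighbors. The expected number of such configurations is at most $M^7t^{-30}=t^{-2}$.
- For any two disjoint sets of size $q$, some vertex is adjacent to both sets.

To verify the last property, fix the two sets. Each of at least $M/2$ outside vertices is independently adjacent to both with probability at least $(q/(2t^3))^2$. The probability that none is adjacent to both is at most $\exp(-q^2/(8t^2))\le t^{-12q}$. There are at most $t^{8q}$ pairs of sets.

Fix such a graph and replace each vertex by a group of $b=\lceil16\log t\rceil$ units. Join two units if their vertices are equal or adjacent. The resulting network has $n=bt^4$ and $bt/2\le d\le b(2t+1)$, and all its overlaps are at most $6b$. Give all units in group $u$ the same outcome $\phi_u$, with $I_u$ their common neighborhood. Then $|I_u|\ge d/5\ge512K^2$.

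In each low cell, require also that fewer than half of the units in every group inside $I_u$ are treated. By Hoeffding's inequality, this removes $P_{p_k}$-probability at most $(2t+1)e^{-b/8}\le1/8$.

A vertex in a low cell and a vertex in a high cell now have no common neighbor. So, under every assignment, one of the two sets of vertices has size less than $q$. Since $K\le q\le M/2$, Lemma C.2 gives
$$\mathcal R_K\ge\frac{cK}q\asymp\frac K{t^2\log t}\asymp\frac{Kd^2}{n\log^2d}.\qquad∎$$
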